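# The Exact Modeling Power of Chessboard Copulas, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In every dimension, a chessboard copula with $n\ge2$ cells per axis can match any feasible covariance matrix whose off-diagonal entries have been multiplied by $\cos^4(\pi/2n)$. We prove this, and show that no larger factor works in all dimensions, even if the grids are chosen after the target is known. For a fixed finite list of marginals with densities and finite moments of some order above two, we show that the least relative loss has exact order $n^{-2}$.

## 1 Introduction

A chessboard distribution is obtained by cutting each axis into $n$ intervals, assigning probabilities to the resulting cells, and making the components independent within each cell. Such distributions are used in simulation to model random vectors with prescribed marginals and covariances, because the cell probabilities can be found by linear programming. See Mackenzie (1994) and Ghosh and Henderson (2002). For uniform marginals, this is the problem of matching a Spearman rank correlation matrix.

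Let $\Omega$ be the set of covariance matrices that are *feasible*, meaning that they belong to some random vector with the given marginals. We identify a matrix with its entries above the diagonal, so $\rho\Sigma$ has the same variances as $\Sigma$. The set $\Omega$ is bounded and convex and contains $0$. Put $S(\varepsilon)=(1+\varepsilon)^{-1}\Omega$.

Ghosh and Henderson (2004, Theorem 5) show that chessboard copulas match precisely the interior of $\Omega$. Their result does not say which $n$ suffices. In the other direction, their Theorem 7 shows that $n$ equal intervals match nothing outside $S(1/n^2)$, and they conjecture an extension of this bound to general marginals.

Later work has clarified the shape of $\Omega$. For uniform marginals, every $d\times d$ correlation matrix is feasible when $d\le9$ (Devroye and Letac 2015). This fails for $d\ge12$ (Wang, Wang and Wang 2019), and in fact for all $d\ge10$ (Wang and Zhang 2026; see also Phillips 2026). Wang and Zhang also show that no positive shrinkage factor makes all correlation matrices feasible in all dimensions. A dimension-free guarantee for chessboards must therefore be measured against $\Omega$ itself.

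We find the best such guarantee. By Theorem 4, chessboard copulas with $n$ intervals per axis, of arbitrary lengths, match all of $S(\varepsilon)$ in every dimension if, and only if,

$$n\ \ge\ \frac{\pi}{2\arccos\big((1+\varepsilon)^{-1/4}\big)}.\tag{1}$$

The right side is asymptotic to $\pi/\sqrt{2\varepsilon}$ as $\varepsilon\downarrow0$. One grid, with points $\sin^2(k\pi/2n)$, serves for all axes, dimensions and targets. Every interior point of $\Omega$ lies in some $S(\varepsilon)$, so (1) is a sharp quantitative form of the exact matching theorem. The sharpness concerns guarantees that hold in all dimensions. We do not determine the best factor for each fixed $d$.

The proof rests on a one-dimensional criterion that holds for any common marginal with a density and finite variance (Theorem 3). For such marginals, the loss tends to zero uniformly in the dimension exactly when the support is bounded (Theorem 6). We also settle the conjecture mentioned above. It is false with the constant $1$, and true with a constant depending on the list of marginals. The order $n^{-2}$ is achieved when the marginals have moments of some order above two (Theorem 5 and Example 2).

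Section 2 relates chessboards to the convex order. Section 3 gives the construction for uniform marginals, and Section 4 proves that it is optimal. Section 5 treats general marginals.

## 2 Chessboard Distributions and the Convex Order

Throughout, each prescribed marginal $F$ has a density and finite variance, and is translated to have mean zero. Let $Q$ be its quantile function, let $V$ be uniform on $(0,1)$, and put $\xi=Q(V)$.

A *grid of size $n$* is a sequence $G$ of points $0=u_0\le\dots\le u_n=1$. Its cells are the intervals $(u_{k-1},u_k]$, which may be empty. Let $Q_G$ be the step function obtained by averaging $Q$ over each cell, and put $Y_G=Q_G(V)$.

A *chessboard of size $n$* has grids $G_1,\dots,G_d$ of size $n$ and a random vector $J$ of cell indices, where $P(J_i=k)$ is the length of cell $k$ of $G_i$. Given $J$, we draw the $V_i$ independently and uniformly from the selected cells and set $X_i=Q_i(V_i)$. The *cell means* $Y_i=E[X_i\mid J]$ have the laws of the $Y_{G_i}$, and $EX_iX_j=EY_iY_j$ for $i\ne j$.

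More generally, call $X$ an *$n$-state vector* if there is a random $J\in\{1,\dots,n\}^d$ such that, given $J$, the components are independent and the law of $X_i$ depends only on $i$ and $J_i$. Chessboards of size $n$ are examples, as are Bernstein copulas with $n$ basis densities per axis.

Write $A\preceq B$ if $E\varphi(A)\le E\varphi(B)$ for all convex $\varphi$. For a centered variable $A$ with quantile function $Q_A$, put

$$\Phi_A(t)=E|A-t|,\qquad L_A(u)=\int_u^1Q_A.$$

For centered $A$ and $B$, each of the following is equivalent to $A\preceq B$ (Strassen 1965; Shaked and Shanthikumar 2007, Section 3.A):

- $\Phi_A\le\Phi_B$;
- $L_A\le L_B$;
- there is a coupling with $E[B\mid A]=A$.

We abbreviate $L_\xi$ to $L$ and $L_{Y_G}$ to $L_G$. The function $L$ is concave, and $L_G$ is its linear interpolant on $G$.

**Lemma 1** *Let $W$ be a centered random vector with finite variances, and put $\Sigma_{ij}=EW_iW_j$ for $i\ne j$.*

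*(a) If $W_i\preceq Q_i(V)$ for all $i$, then $\Sigma$ is feasible.*

*(b) If $W_i\preceq Y_{G_i}$ for all $i$, then a chessboard with grids $G_1,\dots,G_d$ matches $\Sigma$.*

*(c) Every $n$-state vector has the same covariances as some chessboard of size $n$ with the same marginals.*

**Proof:** For (a) and (b), apply the martingale couplings to the components of $W$, independently given $W$. This produces the required marginal laws and preserves each $EW_iW_j$ with $i\ne j$. In (b) the resulting variables are cell means, and they determine the cell indices.

For (c), let $W_i=E[X_i\mid J_i]$, so that $EW_iW_j=EX_iX_j$ for $i\ne j$. Since $W_i$ takes at most $n$ values, $L_{W_i}$ is piecewise linear on a grid $G_i$ of size $n$. It lies below $L_{X_i}$ at the grid points, and hence below the interpolant of $L_{X_i}$ on $G_i$. Now apply (b). □

## 3 Constructing a Chessboard Copula on the Cosine Grid

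We rescale the uniform marginal to be that of a variable $U$ on $[-1,1]$. Consider a grid with $n\ge2$ cells, all nonempty. On this scale, write its points as

$$t_k=2u_k-1=-\cos x_k,\qquad 0=x_0<\dots<x_n=\pi.$$

Define

$$\alpha_k=\frac{x_k-x_{k-1}}2,\qquad \gamma_k=\frac{x_k+x_{k-1}}2,\qquad c_k=\cos^2\alpha_k.$$

Then $\sum_k\alpha_k=\pi/2$, and cell $k$ has midpoint $m_k=-\cos\gamma_k\cos\alpha_k$. We have $m_1=-c_1$ and $m_n=c_n$. For the other cells $\alpha_k<\gamma_k<\pi-\alpha_k$, and so $|m_k|<c_k$.

The *cosine grid* is the one with $x_k=k\pi/n$, that is, $u_k=\sin^2(k\pi/2n)$. On this grid every $c_k$ equals $\cos^2(\pi/2n)$.

For $s\ge0$, put

$$\psi_m(s)=2E|sU-m|=\begin{cases}2|m|,&s\le|m|,\\ s+m^2/s,&s>|m|.\end{cases}$$

This function is nondecreasing in $s$.

**Proposition 2** *For every $k$,*

$$2E|Y_G-m_k|=\psi_{m_k}(c_k).\tag{2}$$

*If $0\le\lambda\le\min_kc_k$, then $\lambda U\preceq Y_G$. For such $\lambda$, and any feasible $\Sigma$ in any dimension, a chessboard copula with grid $G$ on every axis matches $\lambda^2\Sigma$.*

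**Proof:** The function $|x-m_k|$ is affine on every cell except cell $k$. That cell contributes $(t_k-t_{k-1})^2/8$ to $E|U-m_k|$ and nothing to $E|Y_G-m_k|$. Therefore

$$2E|Y_G-m_k|=1+m_k^2-\frac{(t_k-t_{k-1})^2}4=1+t_{k-1}t_k=c_k+\cos^2\gamma_k.$$

Since $\cos^2\gamma_k=m_k^2/c_k$, this is (2).

It follows that $\Phi_{\lambda U}\le\Phi_{Y_G}$ at each midpoint. Between adjacent midpoints the first function is convex and the second is affine. Outside $[m_1,m_n]$ both equal $|t|$. Thus $\lambda U\preceq Y_G$.

Finally, let $X$ have uniform marginals and covariance matrix $\Sigma$, and apply Lemma 1(b) to $\lambda X$. □

On the cosine grid the construction is explicit. Let $\lambda=\cos^2(\pi/2n)$, and process the components of $X$ independently as follows.

1. Multiply by $\lambda$.
2. Round at random to one of the two neighboring midpoints, preserving the conditional mean.
3. Draw a uniform point from the cell with that midpoint.

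To check the marginals, note that Step 2 preserves the expectation of each $|x-m_k|$. By (2), its output has the same $\Phi$ as $Y_G$ at every midpoint. Both variables are centered and supported on the midpoints, so they have the same law.

Step 2 is the splitting operator of dual quantization (Pagès and Wilbertz 2012). See Jourdain and Pagès (2020) for the convex order properties of this operator and of cell averaging. If no vector $X$ is at hand, one can instead solve the usual linear equations for the $n^d$ cell probabilities. Proposition 2 guarantees a nonnegative solution.

## 4 Modeling Power

The construction above treats the components separately and ignores the target. We now show that no other method has a better guarantee. The first step applies to any common marginal $F$.

**Definition 1** *Let $\mathcal G$ be a nonempty closed set of grids of size $n$. A number $\rho\ge0$ is attainable with $\mathcal G$ if, for every $d\ge2$ and every $\Sigma$ feasible for $d$ marginals equal to $F$, some chessboard with grids in $\mathcal G$ matches $\rho\Sigma$. The grids may depend on $d$, on $\Sigma$ and on the axis.*

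**Theorem 3** *Let $F$ be centered, with a density and finite variance, and let $\xi_1,\xi_2,\dots$ be independent with law $F$. Then $\rho$ is attainable with $\mathcal G$ if, and only if, there are a grid $G\in\mathcal G$ and a random sequence $\beta$, independent of the $\xi_k$, such that*

$$\sum_k|\beta_k|\le1\ \text{ a.s.},\qquad E\sum_k\beta_k^2=\rho,\qquad \sum_k\beta_k\xi_k\preceq Y_G.\tag{3}$$

*If $F$ has unbounded support, only $\rho=0$ is attainable.*

Several ideas in the proof come from earlier work. Duplicating and averaging components follows Wang and Zhang (2026, Proposition 4.1), and the resulting linear representation is that of Wang, Wang and Wang (2019). Using concentration to single out one color class follows Gromov and Milman (1983). The replacement of ranks by independent variables is due to Hájek (1961), and the form of the limit is familiar from Kallenberg (1973).

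We use the following inequality of Maurey (1979). There is an absolute constant $\kappa_0>0$ such that, if $\Pi$ is a uniform permutation of $N$ symbols and $h$ is 1-Lipschitz for the Hamming distance, then

$$P\big(|h(\Pi)-Eh(\Pi)|\ge t\big)\le2e^{-\kappa_0t^2/N},\qquad t\ge0.\tag{4}$$

**Proof:** Suppose that (3) holds. Let $X^{(1)},X^{(2)},\dots$ be independent copies of a vector realizing $\Sigma$, independent of $\beta$. The vector $\sum_k\beta_kX^{(k)}$ has off-diagonal covariances $\rho\Sigma$, and Lemma 1(b) applies.

Conversely, suppose that $\rho$ is attainable. Let $\mathcal D$ be the class of variables $A\preceq\xi$. Their squares are uniformly integrable, since

$$A^2\,1\{|A|>2M\}\le4(|A|-M)_+^2$$

and the right side is convex in $A$. Hence weak convergence within $\mathcal D$ implies convergence of $\Phi_A$ and of second moments. For vectors with components in $\mathcal D$, mixed second moments converge as well. The class is closed under averages, mixtures and weak limits.

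The map $G\mapsto Q_G$ is continuous into $L^2(0,1)$. This is clear if $Q$ is replaced by a continuous function on $[0,1]$, and follows in general because averaging is an $L^2$ contraction. Fix $\eta>0$. By compactness, there are $G^1,\dots,G^K\in\mathcal G$ such that each $Q_G$ with $G\in\mathcal G$ is within $\eta$ of some $Q_{G^l}$.

Say that $A\in\mathcal D$ *has color $l$* if $\Phi_A\le\Phi_{Y_{G^l}}+\eta$. Each $Y_G$ with $G\in\mathcal G$ has at least one color. Having color $l$ is preserved by averages and weak limits.

*Step 1: A test matrix.* Fix $N\ge2$, and let $z_1,\dots,z_N$ be the averages of $Q$ over $N$ equal cells. They sum to zero. Put $v_N=N^{-1}\sum_kz_k^2>0$. For permutations $\pi,\pi'$ of $\{1,\dots,N\}$, let

$$\Gamma_{\pi\pi'}=\frac1N\sum_kz_{\pi(k)}z_{\pi'(k)}.$$

Let $I$ be uniform on $\{1,\dots,N\}$. For an integer $r$, form the vector in which $z_{\pi(I)}$ is repeated $Kr$ times for each $\pi$. Its off-diagonal covariances are feasible by Lemma 1(a), so a chessboard with grids in $\mathcal G$ matches $\rho$ times these covariances.

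For each $\pi$, choose $r$ of the corresponding $Kr$ cell means that share a color, and average them. The averages have second moments $\rho\Gamma_{\pi\pi'}$ off the diagonal and $\rho\Gamma_{\pi\pi}+O(1/r)$ on it. Let $r\to\infty$ along a subsequence on which the colors are fixed and the joint law converges. We obtain variables $T_\pi\in\mathcal D$, each having a color, with

$$ET_\pi T_{\pi'}=\rho\Gamma_{\pi\pi'}\quad\text{for all }\pi,\pi'.\tag{5}$$

A centered vector lies almost surely in the range of its covariance matrix. Hence there is a random $b\in\mathbb R^N$ with

$$T_\pi=\sum_kb_kz_{\pi(k)}\quad\text{for all }\pi.$$

Since $\sum_kz_k=0$, we may take $\sum_kb_k=0$. Then, for any square-integrable exchangeable $e_1,\dots,e_N$ independent of $b$,

$$E\Big(\sum_kb_ke_k\Big)^2=E|b|^2\,(Ee_1^2-Ee_1e_2).\tag{6}$$

Let $\Pi$ be a uniform permutation independent of $b$. By (5), $ET_\Pi^2=\rho v_N$. Taking $e_k=z_{\Pi(k)}$ in (6) gives $E|b|^2=\rho(N-1)/N$.

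*Step 2: Reduction to one grid.* Some color $l$ is shared by the $T_\pi$ for a fraction at least $1/K$ of all permutations. Let $D(\pi)$ be the Hamming distance from $\pi$ to this set of permutations. Since $P(D(\Pi)=0)\ge1/K$, inequality (4) gives

$$ED(\Pi)\le\sqrt{N\log(2K)/\kappa_0}.$$

Let $\omega(s)$ be the supremum of $\int_BQ^2$ over sets $B$ of measure at most $s$. It is bounded and tends to zero with $s$. If $\pi'$ is a nearest permutation of color $l$ to $\pi$, then (5) and Jensen's inequality give

$$E(T_\pi-T_{\pi'})^2=\frac\rho N\sum_k(z_{\pi(k)}-z_{\pi'(k)})^2\le4\rho\,\omega\big(D(\pi)/N\big).$$

Averaging over $\pi$, we find that

$$\Phi_{T_\Pi}\le\Phi_{Y_{G^l}}+\eta+2E\sqrt{\rho\,\omega(D(\Pi)/N)}.$$

The number $K$ does not depend on $N$, so the last term is at most $\eta$ for large $N$.

Now let $\eta\to0$ along a sequence, take $N\to\infty$ sufficiently fast, and pass to a subsequence on which the selected grids converge to some $G\in\mathcal G$. Every weak limit $W$ of the variables $T_\Pi\in\mathcal D$ satisfies

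$$W\preceq Y_G,\qquad EW^2=\rho E\xi^2.\tag{7}$$

*Step 3: The form of the limit.* Realize $\Pi$ as the ranks of independent uniforms $V_1,\dots,V_N$, independent of $b$. Put $\xi_k=Q(V_k)$ and $e_k=\xi_k-z_{\Pi(k)}$. The $e_k$ are exchangeable, and $Ee_1^2\to0$. Indeed, for a continuous function on $[0,1]$ in place of $Q$, this holds because $\Pi(1)/N-V_1\to0$ in probability. The general case follows because $Q\mapsto Q(V_1)$ and $Q\mapsto z_{\Pi(1)}$ are $L^2$ contractions. By (6),

$$T_\Pi-\sum_kb_k\xi_k\to0\quad\text{in }L^2.$$

Arrange the $b_k$ in decreasing order of absolute value and append zeros. This does not change the law of $\sum_kb_k\xi_k$. Since $E|b|^2\le\rho$, the pairs $(b,|b|^2)$ are tight in $\mathbb R^{\mathbb N}\times\mathbb R$. Passing to a subsequence and using Skorokhod's representation, we may assume that they converge almost surely to a pair $(\beta,s)$. By Fatou's lemma, $\sigma^2=s-\sum_k\beta_k^2$ is nonnegative.

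Fix an outcome of the coefficients. Choose $k_N\to\infty$ so slowly that $\sum_{k\le k_N}(b_k-\beta_k)^2\to0$. The remaining coefficients have absolute value at most $|b|/\sqrt{k_N}\to0$, and their squares sum to $\sigma^2+o(1)$. Apply Lindeberg's theorem to these terms, and then integrate over the coefficients. This shows that $T_\Pi$ converges weakly to

$$W=\sigma Z+\sum_k\beta_k\xi_k,$$

where $Z$ is an independent centered normal variable with variance $E\xi^2$.

By (7), $W$ lies almost surely in the bounded interval $[\min Y_G,\max Y_G]$. This forces $\sigma=0$, and then (7) gives $E\sum_k\beta_k^2=\rho$. The partial sums of the series are conditional expectations of $W$, so they lie in the same interval. If $w$ is the diameter of the support of $F$, conditioning on $\beta$ gives

$$w\sum_k|\beta_k|\le\max Y_G-\min Y_G\quad\text{a.s.}$$

For finite $w$ the right side is at most $w$, which proves (3). For infinite $w$ we get $\beta=0$ and $\rho=0$. □

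For uniform marginals, the optimization over $G$ and $\beta$ in (3) can be solved exactly.

**Theorem 4** *Let the marginals be uniform, and let $n\ge2$.*

*(a) If $0\le\rho\le\cos^4(\pi/2n)$, then for every dimension and every feasible $\Sigma$, a chessboard with the cosine grid of size $n$ on each axis matches $\rho\Sigma$.*

*(b) If $\rho>\cos^4(\pi/2n)$, then in some dimension there is a feasible $\Sigma$ such that $\rho\Sigma$ is matched by no chessboard of size $n$, whatever its grids, and by no $n$-state vector with uniform marginals.*

*(c) No other grid of size $n$ can replace the cosine grid in (a).*

**Proof:** Part (a) follows from Proposition 2.

Suppose that (3) holds. We use a device of König and Kwapień (2001). By Archimedes' theorem, we may take the $\xi_k$ to be the first coordinates of independent uniform points $\zeta_k$ on the unit sphere in $\mathbb R^3$. The vector $\sum_k\beta_k\zeta_k$ is rotation invariant. Its length $R$ therefore satisfies

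$$0\le R\le1,\qquad ER^2=\rho,\qquad RU\preceq Y_G,\tag{8}$$

where $U$ is independent of $R$.

Put $\theta=\pi/2n$. By Theorem 3 and Lemma 1(c), it suffices to show that (8) implies $\rho\le\cos^4\theta$, with equality only for the cosine grid. A grid with one nonempty cell gives $\rho=0$, and $\cos^4(\pi/2n)$ is strictly increasing in $n$. We may therefore assume that all $n$ cells are nonempty.

*Step 1: An inequality for each cell.* Comparing supports in (8) gives $R\le\min(c_1,c_n)$. We claim that

$$c_k(c_k-ER)\ge\cos^2\gamma_k\;E(R-c_k)^2,\qquad k=1,\dots,n.\tag{9}$$

For $k=1$ and $k=n$, this holds because $\cos^2\gamma_k=c_k$ and $0\le c_k-R\le1$.

For any other cell, drop the subscript and put $\mu=|m|/c<1$. We show that

$$\psi_m(s)-\psi_m(c)\ge(1-\mu^2)\big[(s-c)+\mu^2(s-c)^2\big],\qquad0\le s\le1.\tag{10}$$

If $m=0$, the two sides are equal, so let $m\ne0$. For $s\ge|m|$, the left side equals

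$$(1-\mu^2)(s-c)+\mu^2(s-c)^2/s,$$

and (10) follows from $1/s\ge1$. On $[0,|m|]$ the left side is constant and the right side is convex, so it remains to check $s=0$. There (10) reads

$$(1-\mu)^2\le(1-\mu^2)(1-\mu^2c),$$

which holds because each factor on the right is at least $1-\mu$.

By (2) and (8), $E\psi_m(R)\le\psi_m(c)$. Taking expectations in (10) gives $c-ER\ge\mu^2E(R-c)^2$. Since $c\mu^2=\cos^2\gamma$, this proves (9). In particular,

$$ER\le c_k\quad\text{and}\quad\rho\le c_1ER\le c_1c_k\qquad\text{for all }k.\tag{11}$$

*Step 2: The cases $n=2$ and $n=3$.* If $n=2$, then $c_1+c_2=1$. By (11), $\rho\le1/4$, with equality only if $c_1=c_2$.

If $n=3$, we may reflect the grid so that $\alpha_1\ge\alpha_3$. If $\alpha_1>\pi/6$, then $\rho\le c_1^2<9/16$. Otherwise $c_1\ge3/4$ and $\alpha_2\ge\pi/2-2\alpha_1>0$, so that

$$\rho\le c_1c_2\le c_1\sin^22\alpha_1=4c_1^2(1-c_1)\le9/16.$$

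Equality requires $\alpha_1=\alpha_2=\alpha_3=\pi/6$.

*Step 3: Combining the cells.* Let $M(c)=E(R-c)^2$. Since $2c(c-ER)-M(c)=c^2-\rho$, inequality (9) is equivalent to

$$c_k^2-\rho\ge\cos(2\gamma_k)\,M(c_k).$$

The function $M$ is nondecreasing on $[ER,\infty)$, an interval containing $c_k$ and $\sqrt\rho$. We deduce that

$$c_k^2-\rho\ge\cos(2\gamma_k)\,M(\sqrt\rho).\tag{12}$$

To see this, suppose first that $c_k\ge\sqrt\rho$. Then (12) is trivial if $\cos2\gamma_k\le0$, and otherwise follows from $M(c_k)\ge M(\sqrt\rho)$. If instead $c_k<\sqrt\rho$, then $\cos2\gamma_k$ must be negative, and (12) follows from $M(c_k)\le M(\sqrt\rho)$.

Multiply (12) by $\sin2\alpha_k>0$ and sum over $k$. The right side telescopes to zero, because $2\sin2\alpha_k\cos2\gamma_k=\sin2x_k-\sin2x_{k-1}$. Thus

$$\sum_k\sin(2\alpha_k)\,(\cos^4\alpha_k-\rho)\ge0.\tag{13}$$

*Step 4: The case $n\ge4$.* Suppose that $\rho\ge\cos^4\theta$. By (11), $c_k\ge\rho\ge\cos^4(\pi/8)>2/3$. Hence $\theta$ and all the $\alpha_k$ lie in $(0,\arccos\sqrt{2/3})$. On this interval both $\sin2t$ and

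$$g(t)=\sin2t\cdot4\cos^3t\sin t=8\cos^4t\,(1-\cos^2t)$$

are strictly increasing. For $\alpha$ in the interval, on either side of $\theta$, it follows that

$$\begin{aligned}\sin(2\alpha)(\cos^4\alpha-\cos^4\theta)&=-\int_\theta^\alpha\sin(2\alpha)\,4\cos^3t\sin t\,dt\\&\le-\int_\theta^\alpha g(t)\,dt\ \le\ -g(\theta)(\alpha-\theta).\end{aligned}$$

The last inequality is strict unless $\alpha=\theta$. Since $\sum_k(\alpha_k-\theta)=0$, we obtain

$$\sum_k\sin(2\alpha_k)(\cos^4\alpha_k-\cos^4\theta)\le0,$$

with equality only if every $\alpha_k$ equals $\theta$. Comparison with (13) shows that $G$ is the cosine grid and $\rho=\cos^4\theta$. □

Taking $\rho=(1+\varepsilon)^{-1}$ in Theorem 4 gives (1). The following example shows how much the choice of grid matters.

**Example 1** *Consider $n\ge2$ equal cells. Here $1/n=\sin\gamma_k\sin\alpha_k\ge\sin^2\alpha_k$, with equality at the ends. Thus $\min_kc_k=c_1=1-1/n$. By Proposition 2 and (11), the largest factor attainable with this grid is $(1-1/n)^2$. To retain 99 percent of every feasible covariance matrix in every dimension, one therefore needs 200 equal cells per axis. The cosine grid needs 23, and no choice of grids succeeds with 22.*

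To summarize, for uniform marginals and guarantees valid in all dimensions:

- the least relative loss at size $n$ is $1-\cos^4(\pi/2n)\sim\pi^2/(2n^2)$;
- the cosine grid is the only fixed common grid that achieves it;
- the loss cannot be reduced by adapting the grids to the target, or by using general $n$-state vectors.

## 5 Chessboards With General Marginals

We first describe the grids used in this section. Let $dQ$ be the Stieltjes measure of $Q$ on $(0,1)$. Since $Q$ is centered, Fubini's theorem gives

$$Q(u)=\int\big(1\{u>v\}-(1-v)\big)\,dQ(v),\qquad L(u)=\int\big(\min(u,v)-uv\big)\,dQ(v).\tag{14}$$

Similarly, for $u$ in a cell with endpoints $a<b$,

$$\begin{aligned}L(u)-L_G(u)&=\int_{(a,b)}\frac{(\min(u,v)-a)(b-\max(u,v))}{b-a}\,dQ(v)\\&\le\min(u-a,b-u)\,dQ\big((a,b)\big).\end{aligned}\tag{15}$$

Partition $(0,1)$ into the blocks

$$I_k^-=(2^{-k-1},2^{-k}],\qquad I_k^+=(1-2^{-k},1-2^{-k-1}],\qquad k\ge1.$$

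Given $\tau>0$ and $r\ge2$, put $r_k=\lceil r2^{-\tau k}\rceil$ and $k_*=\lceil\tau^{-1}\log_2r\rceil$. For $k<k_*$, cut each block $I=I_k^\pm$ into at most $2r_k$ cells, each with length at most $2^{-k-1}/r_k$ and with interior of $dQ$-measure at most $dQ(I)/r_k$. This is done by superposing an equal subdivision and a subdivision at quantiles of $dQ$. Merge the remaining blocks into two end cells.

The resulting grid $G=G(r,\tau)$ has at most $C_\tau r$ cells. By (15),

$$L-L_G\le2^{-k-2}\,dQ(I_k^\pm)/r_k^2\quad\text{on }I_k^\pm,\qquad k<k_*.\tag{16}$$

Our first result concerns a fixed dimension. Its moment hypothesis is the one used in Pierce's lemma on quantization; see Jourdain and Pagès (2020, Theorem 1.3).

**Theorem 5** *Fix $d\ge2$ and marginals $F_1,\dots,F_d$ with densities and finite variances. The constants below may depend on this list.*

*(a) There is $\kappa>0$ such that, for all $n$, every chessboard of size $n$ has its covariance matrix in $S(\kappa/n^2)$.*

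*(b) Suppose that the marginals have finite absolute moments of order $2+\delta$ for some $\delta>0$. Then there is $C$ such that, for all large $n$, chessboards on one suitable list of grids of size $n$ match every matrix in $S(C/n^2)$.*

**Proof:** (a) Let $X$ be a chessboard vector with covariance matrix $\Sigma$. Let $s_i$ be $+1$ or $-1$ according as $X_i$ lies above or below its conditional median given $J_i$. Put $h_i=E[X_is_i\mid J_i]$, which is the conditional mean distance from that median.

For $i\ne j$, multiply the density of $X$ by $1\pm s_is_j$. By conditional independence, this changes $\Sigma_{ij}$ by $\pm Eh_ih_j$, and preserves the marginals and all other covariances.

Choose $\eta>0$ so that every set of Lebesgue measure at most $\eta$ has probability at most $1/8$ under each $F_i$. By Markov's inequality, a cell on which $h_i\le\eta/(4n)$ has at least half its mass within $\eta/(2n)$ of its median. These neighborhoods have total length at most $\eta$. Hence $P(h_i\le\eta/(4n))\le1/4$, and so

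$$Eh_ih_j\ge\frac{\eta^2}{32n^2}.$$

By convexity, $\Omega$ contains the $\ell^1$ ball of this radius about $\Sigma$. Since $\Omega$ is bounded, (a) follows. The case $n=1$ also shows that $0$ is interior to $\Omega$.

(b) Define $\tau$ by $3\tau=1/2-1/(2+\delta)$, and consider one marginal. The moment hypothesis gives $|Q(u)|=O(\min(u,1-u)^{-1/(2+\delta)})$, so that

$$2^{-k/2}\,dQ(I_k^\pm)=O(2^{-3\tau k}).$$

Let $G=G(r,\tau)$. Put $\varepsilon_k=r_k^{-2}$ for $k<k_*$, and $\varepsilon_k=1$ otherwise. Define $\tilde Q$ and $\tilde L$ by (14), with $dQ$ multiplied by $1-\varepsilon_k$ on $I_k^\pm$. Then $\tilde Q$ is centered and nondecreasing.

For $u,v$ in the same block $I_k^\pm$, we have $\min(u,v)-uv\ge2^{-k-2}$. For $k<k_*$, it follows from (16) that on this block

$$L-\tilde L\ge2^{-k-2}\varepsilon_k\,dQ(I_k^\pm)\ge L-L_G.$$

On each end cell, $\tilde L$ is affine and lies below $L$, hence below $L_G$. We conclude that $\tilde Q(V)\preceq Y_G$.

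The first integrand in (14), as a function of $u$, has $L^2$ norm $\sqrt{v(1-v)}$. Minkowski's inequality gives

$$\|Q-\tilde Q\|_2\le\sum_{k,\pm}\varepsilon_k2^{-k/2}\,dQ(I_k^\pm)=O\Big(r^{-2}\sum_{k<k_*}2^{-\tau k}+2^{-3\tau k_*}\Big)=O(r^{-2}).$$

Carry out this construction for each marginal with $r=n/C_\tau$. Let $\Omega'$ be the polytope of matrices matched on the resulting grids. If $X$ realizes $\Sigma\in\Omega$, then the variables $\tilde Q_i(F_i(X_i))$ have covariances within $O(n^{-2})$ of $\Sigma$, uniformly in $\Sigma$. By Lemma 1(b), these covariances lie in $\Omega'$.

Since $0$ is interior to $\Omega$, we obtain $\Omega\subseteq\Omega'+C'n^{-2}\Omega$ for some $C'$. Comparing support functions gives $(1-C'n^{-2})\Omega\subseteq\Omega'$ for large $n$. This proves (b) with $C=2C'$. □

The dependence of $\kappa$ on the marginals cannot be removed.

**Example 2** *Let $d=n=2$. Let both marginals be uniform on the union of $[-1-a,-1+a]$ and $[1-a,1+a]$, where $0<a<1$. The largest feasible covariance is $1+a^2/3$, while cutting at zero gives a chessboard with covariance $1$. Thus $\kappa\le4a^2/3$, and the inclusion in $S(1/n^2)$ fails for small $a$.*

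We finally return to guarantees valid in all dimensions, for a common marginal $F$. Let $\rho_n$ be the supremum of the factors attainable with the set of all grids of size $n$. Put

$$\lambda_n=\sup_G\ \inf_{0<u<1}\frac{L_G(u)}{L(u)},$$

where $G$ ranges over the same set. Equivalently, $\lambda_n$ is the supremum of those $\lambda\ge0$ for which $\lambda\xi\preceq Y_G$ for some $G$.

**Theorem 6** *Let $F$ be centered, with a density and finite variance.*

*(a) If its support is unbounded, then $\rho_n=0$ for every $n$.*

*(b) If its support is bounded, then there is $\kappa_F>0$ such that*

$$\kappa_F(1-\lambda_n)\le1-\rho_n\le2(1-\lambda_n)=O(1/n).$$

*For symmetric $F$ one may take $\kappa_F=1$.*

*(c) Suppose that the support is bounded, and that for some $c,p>0$ and all small $s$, the mass within distance $s$ of each of its two extreme points is at least $cs^p$. Then $1-\rho_n$ has exact order $n^{-2}$.*

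**Proof:** Part (a) is contained in Theorem 3.

(b) Lemma 1(b) gives $\rho_n\ge\lambda_n^2$, and hence the second inequality. For the first, let $\beta$ satisfy (3), reordered so that $|\beta_1|$ is largest. Then $E|\beta_1|\ge\rho$, and Jensen's inequality gives

$$(E\beta_1)\,\xi_1\preceq\beta_1\xi_1\preceq Y_G\preceq\xi.$$

In particular, $\lambda_n\ge E\beta_1$. If $F$ is symmetric, we may take $\beta_1\ge0$, and so $\lambda_n\ge\rho$.

Otherwise $E\xi^j\ne0$ for some odd $j\ge3$, because a bounded law is determined by its moments. Choose $C$ so that both functions $Cx^2\pm x^j$ are convex on a symmetric interval containing the support. Applying them to $\beta_1\xi_1\preceq\xi$ gives

$$|E\xi^j|\,(1-E\beta_1^j)\le C\,E\xi^2\,(1-E\beta_1^2)\le2C\,E\xi^2\,(1-\rho).$$

Since $1-x\le2(1-x^j)$ on $[-1,1]$, this bounds $1-\lambda_n$ by a constant multiple of $1-\rho$, as required.

For the rate, concavity gives

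$$L(u)\ge2L(1/2)\min(u,1-u).\tag{17}$$

Cut the convex hull of the support into $n$ intervals of equal length. The interiors of the corresponding cells have $dQ$-measure $O(1/n)$, so (15) and (17) give $1-\lambda_n=O(1/n)$.

(c) The hypothesis implies that $(0,u]$ and $(1-u,1)$ have $dQ$-measure $O(u^{1/p})$. Use the grid $G(r,\tau)$ with $\tau=1/(2p)$ and $r=n/C_\tau$. On the blocks with $k<k_*$, inequalities (16) and (17) give

$$1-L_G/L=O(2^{-k/p}/r_k^2)=O(r^{-2}).$$

On the end cells, (15) and (17) give $1-L_G/L=O(2^{-k_*/p})=O(r^{-2})$. By (b), $1-\rho_n=O(n^{-2})$. The matching lower bound follows from Theorem 5(a) with $d=2$. □
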